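# Nearly Tight Depth Bounds for Simulating Optimal Transport Readouts by Pooling of Subquadratic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal transport (OT) readout describes a point cloud by its Wasserstein cost to a prototype with $N$ points. We ask how many layers of sum or max pooling it takes to simulate one such readout, uniformly over large clouds, when the pooled features are arbitrary continuous functions. For widths between $N+1$ and $N^{2-\alpha}$ we obtain nearly tight answers. If the prototype consists of nearly orthogonal unit vectors, accuracy $\varepsilon\ge N^{-\alpha/6}$ requires $\Omega(1/\varepsilon)$ layers, and $O(\varepsilon^{-1}\log N)$ layers suffice. In dimension three, accuracy $N^{-3}$ can require polynomially many layers. For the standard basis prototype and clouds in $[0,1]^N$, improving on a constant predictor by any fixed amount requires $\Omega(\log N/\log\log N)$ layers, while $O(\log N)$ layers give any fixed accuracy. In that last setting, we also show that a single pooling layer needs width $2^{\Theta(\sqrt N)}$.

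## 1 Introduction

Most neural networks for graphs and sets end by summing the embeddings of their elements. Chen, Bécigneul, Ganea, Barzilay and Jaakkola (2020) proposed to keep the whole cloud of embeddings and to measure its Wasserstein cost to learned prototypes. They support this design with a universality theorem, which holds for the Wasserstein kernel and fails for the inner product of sums.

That comparison keeps the embeddings fixed. Once a trainable feature map precedes the sum, summation is universal too (Zaheer et al. 2017). A network may also pool repeatedly and send each result back to the points, as a virtual node does. Sinkhorn's algorithm has exactly this form. The advantage of an OT readout is therefore a quantitative question: how much pooling does it replace?

Accelerated OT solvers use about $1/\varepsilon$ iterations for accuracy $\varepsilon$ (Jambulapati, Sidford and Tian 2019). A learned network has far more freedom, since it can pool many more features and choose them at will. We show that, below quadratic width, this freedom saves at most a logarithmic factor over a polynomial range of accuracies.

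**Our contributions.** First, we prove an $\Omega(1/\varepsilon)$ depth bound at width $N^{2-\alpha}$, for $\varepsilon\ge N^{-\alpha/6}$ and every nearly orthogonal prototype. It allows exact arithmetic and places no bound on weights or on computation between pooling layers. Second, at the same widths, we prove an $\Omega(\log N/\log\log N)$ bound at constant accuracy for the standard basis prototype. Third, we give a network of width $N+1$ that matches these bounds up to factors $\log N$ and $\log\log N$, respectively. Finally, we determine the width needed by a single layer, up to a constant in the exponent. All lower bounds concern worst-case error on sufficiently large clouds.

## 2 Preliminaries

Logarithms are natural and $N\ge3$. Points lie in a compact convex set $\Omega\subset\mathbb R^d$ containing $0$. A **weighted cloud** is a finitely supported probability measure $\mu$ on $\Omega$, and we write $\mu(\phi)=\int\phi\,d\mu$. A **cloud** $\mathbf X$ is a multiset of $n$ points with equal weights.

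**Optimal transport readouts.** For a prototype $\mathbf Q=\{\mathbf q_1,\dots,\mathbf q_N\}$ and a cost $c$, let
$$\mathcal W_c(\mu)=\min\ \mathbb E\,c(\mathbf x,\mathbf q_J),$$
where the minimum is over couplings of $\mathbf x\sim\mu$ with a uniform index $J\in[N]$. As in Chen et al. (2020), $\mathcal W_{\rm L2}$ uses the squared Euclidean cost, and $\mathcal W_{\rm dot}(\mu)=\max\mathbb E\langle\mathbf x,\mathbf q_J\rangle$. The two are related through one pooled feature:
$$\mathcal W_{\rm L2}(\mu)=\mu(\|\cdot\|^2)+\tfrac1N\textstyle\sum_j\|\mathbf q_j\|^2-2\mathcal W_{\rm dot}(\mu).$$
If all costs lie in an interval of length $\Delta$, gluing couplings gives
$$|\mathcal W_c(\mu)-\mathcal W_c(\mu')|\le\Delta\,\mathrm{TV}(\mu,\mu').\tag{1}$$

## 3 Model

A **pooling network** of depth $R$ and width $m$ computes
$$\mathbf a_t=\operatorname*{pool}_{\mathbf x\in\mathbf X}\ \phi_t(\mathbf x;\mathbf a_1,\dots,\mathbf a_{t-1})\in\mathbb R^m,\qquad t=1,\dots,R,$$
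and outputs an arbitrary function of $\mathbf a_1,\dots,\mathbf a_R$. Each channel is pooled by a sum, a mean or a maximum. We assume only that $\phi_t$ is continuous in $\mathbf x$. All maps may depend on $n$ and on $\mathbf Q$.

**Architectures covered.** Width counts only the pooled numbers. Each point may keep a hidden state of any size, since that state is a function of $\mathbf x$ and the earlier $\mathbf a_t$. The model thus contains stacked DeepSets, PointNet, unrolled Sinkhorn iterations, and graph networks with virtual nodes on edgeless graphs. Attention from $k$ inducing points, and linear attention with $k$ features, have width $k(v+1)$ per head for values in $\mathbb R^v$. Full softmax self-attention is not covered.

**Confusion.** A network **confuses** two clouds if all its pooled vectors agree on them. On one of the two, its error is then at least half the difference of their readouts.

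## 4 Theoretical Analysis

Below, "for all large $n$" means for $n\ge n_0$, where $n_0$ depends on the numerical parameters of the statement but not on the network.

### 4.1 Depth and Accuracy

Let $\Omega$ be the unit ball, let $N$ be even, and let $\mathbf Q\subset\Omega$. We say that $\mathbf Q$ has **margin** $g>0$ if it splits into two halves with the following property. Whenever $i=j$, or $i$ and $j$ lie in different halves, some $\mathbf x_{ij}\in\Omega$ satisfies
$$\|\mathbf x_{ij}-\mathbf q_i\|^2=\|\mathbf x_{ij}-\mathbf q_j\|^2\le\|\mathbf x_{ij}-\mathbf q_l\|^2-g\qquad\text{for all }l\notin\{i,j\}.$$

We use two examples.

- **Nearly orthogonal prototypes.** Unit vectors with $|\langle\mathbf q_i,\mathbf q_j\rangle|\le1/6$ for $i\ne j$ have margin $1/2$, with $\mathbf x_{ij}=(\mathbf q_i+\mathbf q_j)/2$. Random unit vectors in dimension $d\ge C\log N$ have this property with high probability.
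- **Two skew lines in $\mathbb R^3$.** Put $s_i=i/N$ for $i\le N/2$. The points $(s_i,0,\frac12)$ and $(0,s_j,-\frac12)$ have margin $N^{-2}$. A pair from different lines is served by $(s_i,s_j,(s_j^2-s_i^2)/2)$, and a single prototype point by itself.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds. Let $\mathbf Q$ have margin $g$, let $m\ge N$, and suppose that*
$$R^5\,m\log^2N\le c_0N^2 .$$
*For all large $n$, every pooling network of depth $R$ and width $m$ confuses two $n$-point clouds whose values of $\mathcal W_{\rm L2}$ differ by at least $g/(150R)$.*

*Proof:* See Appendix B.1. We hide two lanes inside a layered graph on the prototype points. The transport cost depends on whether the lanes meet at their far end, and each pooling layer uncovers them for only one more step.

**Implications.** Fix $\alpha\in(0,1)$, and let $m\le N^{2-\alpha}$ with $N$ large. For a nearly orthogonal prototype, accuracy $\varepsilon\ge N^{-\alpha/6}$ requires depth at least $1/(600\varepsilon)$. For the prototype in $\mathbb R^3$, accuracy $N^{-3}$ requires depth $N^{\alpha/5-o(1)}$.

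### 4.2 Depth at Constant Accuracy

Here $\Omega=[0,1]^N$ and $\mathbf Q$ is the standard basis. Then $\mathcal W_{\rm dot}\in[0,1]$, so the constant prediction $1/2$ has error $1/2$.

**Theorem 2.** *Let $0<\eta<1/2$ and suppose that*
$$(40R/\eta)^{8R+18}\,m\log^2N\le N^2 .$$
*For all large $n$, every pooling network of depth $R$ and width $m$ confuses two $n$-point clouds with $\mathcal W_{\rm dot}(\mathbf X)\le\eta$ and $\mathcal W_{\rm dot}(\mathbf X')\ge1-\eta$.*

*Proof:* See Appendix B.2. Most of the good matches of each point lie in a small overloaded part of the prototype. Uncovering that part only exposes another one.

**Implications.** At width $N^{2-\alpha}$, any fixed error below $1/2$ requires depth $(\alpha/8-o(1))\log N/\log\log N$.

### 4.3 A Nearly Matching Network

**Theorem 3.** *Let $\mathbf Q$ be any prototype, and let $c$ be a continuous cost with $|c(\mathbf x,\mathbf q_i)-c(\mathbf x,\mathbf q_j)|\le\Delta$ for all $\mathbf x\in\Omega$ and all $i,j$, where $\Delta>0$. For every $\varepsilon>0$, one mean-pooling network of width $N+1$ and depth $2\lceil\Delta(2\log N+1)/\varepsilon\rceil$ approximates $\mathcal W_c$ within $\varepsilon$ on clouds of every size.*

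*Proof:* See Appendix B.3. The rate $1/\varepsilon$ is due to Jambulapati, Sidford and Tian (2019). We give a short argument that fits the pooling model and has no dependence on $n$.

**Implications.** For $N+1\le m\le N^{2-\alpha}$, the bound for nearly orthogonal prototypes is tight up to a factor $O(\log N)$. Theorem 2 is tight up to a factor $O(\log\log N)$.

### 4.4 A Single Pooling Layer

The usual sum readout has depth one. In this case we can treat all widths.

**Theorem 4.** *In the setting of Section 4.2, fix $0<\eta<1/2$. There are $c_\eta,C_\eta>0$ such that, for all large $N$:*

*i) for all large $n$, every network of depth one and width at most $2^{c_\eta\sqrt N}$ confuses two $n$-point clouds with $\mathcal W_{\rm dot}(\mathbf X)\le\eta$ and $\mathcal W_{\rm dot}(\mathbf X')\ge1-\eta$;*

*ii) some network of depth one and width at most $2^{C_\eta\sqrt N}$ has error at most $\eta$ on all clouds.*

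*Proof:* See Appendix B.4.

### 4.5 Scope

The lower bounds use the sup norm, as does the universality theorem of Chen et al. (2020). The hard clouds depend on the network, so we make no claim about average error or randomized networks. The bounds are asymptotic and do not apply to the ten-point prototypes of their experiments.

The clouds are large. In Theorem 1, $n_0=(2m+1)^R\operatorname{poly}(N,1/g)$. Some growth is unavoidable, since width $2nd+1$ represents $n$-point clouds injectively (Dym and Gortler 2025).

Two variants of Theorem 1 need only polynomial size. With weighted clouds, $N^2$ atoms suffice. Also, suppose that a network pools means of features bounded by one and must tolerate errors $\tau$ in those means. Rounding the weights then gives hard clouds of size $\operatorname{poly}(N,1/g,1/\tau)$.

## 5 Related Work

**Related Work on Set Networks.** Wagstaff et al. (2022) and Syed, Nambiar and Siegel (2026) bound the width needed for universality with one pooling layer. Zweig and Bruna (2022) prove an exponential width separation for analytic activations and a specially built target. Bhattacharyya (2026) bounds the size of stacked DeepSets with noisy sums through communication complexity. On the positive side, Chen and Wang (2023) approximate Wasserstein distances with width given by a covering number, and Daneshmand (2024) simulates an entropic OT solver with self-attention.

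**Related Work on Transport and Matching.** He (2026) and Wang (2026) give lower bounds for Sinkhorn's iteration itself. Kuhn, Moscibroda and Wattenhofer (2016) bound the rounds needed for matching with local communication. With global communication and short messages, Alon et al. (2015) prove a doubly logarithmic round bound, which Braverman and Oshman (2017) raise to a nearly logarithmic one. These are the closest relatives of Theorem 2, and they also use nested hard instances. For streaming matching, Assadi and Sundaresan (2023) prove a conditional $\Omega(\log(1/\varepsilon))$ pass bound. Those models allow randomization but restrict locality or the number of bits, so they are incomparable with ours. We know of no earlier polynomial depth bound for OT with unrestricted, globally pooled features.

**Related Techniques.** Our adversary is a resisting oracle in the sense of Nemirovski and Yudin (1983). The weights in Lemma 1 adapt the reweighting of leverage scores of Lewis (1978) and Cohen et al. (2015). Theorem 4 i) follows the moment-matching approach of Dagan and Feldman (2020). Its exponent comes from the approximate degree of OR, as in Razborov (2003) and Sherstov (2011).

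## 6 Conclusion

For nearly orthogonal prototypes and a polynomial range of accuracies, one OT readout replaces about $1/\varepsilon$ pooling layers of subquadratic width in the worst case. An accelerated OT solver is thus nearly the shallowest network of that width. The depth needed at width $N^2$, where a layer can pool a whole Hessian, is not determined here.

---

## Appendix A: Tools

We use two standard facts.

**Hypercontractivity** (Bonami 1970). For independent uniform signs $\zeta_j$ and real $k\ge2$,
$$\Big\|\sum_Tc_T\prod_{j\in T}\zeta_j\Big\|_{L^k}^2\le\sum_T(k-1)^{|T|}c_T^2.\tag{2}$$

**Interpolation bases.** An $r$-dimensional space of continuous functions on a compact set has nodes $z_1,\dots,z_r$ and a basis $f_1,\dots,f_r$ with $f_i(z_j)=\mathbf 1[i=j]$ and $|f_i|\le1$. To see this, choose nodes maximizing the absolute evaluation determinant and apply Cramer's rule.

### A.1 Invisible Perturbations

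The first lemma turns a perturbation that is nearly invisible to each feature into one that is exactly invisible to many features. Its pointwise bound on the correction is what keeps our measures nonnegative.

**Lemma 1.** *Let $\nu$ be a measure of mass at most one, with full support on a finite set $Z$. Let $k\ge2$ and $\gamma>0$, and let $\xi$ be a random signed measure on $Z$ such that*
$$\|\xi(\phi)\|_{L^k}\le\gamma\|\phi\|_{L^2(\nu)}\qquad\text{for every }\phi:Z\to\mathbb R .$$
*Let $V$ be a nonrandom space of functions on $Z$, of dimension at most $r$. There is a nonrandom $\omega:Z\to(0,1]$ with*
$$\nu(1-\omega)\le e\gamma\sqrt r$$
*and the following property. With probability at least $1-|Z|e^{-k}$, some function $u$ satisfies $|u|\le1-\omega$ and $(\omega\xi+u\nu)(\phi)=0$ for all $\phi\in V$.*

*Proof:* We may assume $\dim V=r\ge1$. Let $\mathbf b(z)\in\mathbb R^r$ list the values of a basis. Put $\kappa=e\gamma$ and $G=\nu(\omega\,\mathbf b\mathbf b^\top)$. Over $\omega\in(0,1]^Z$, minimize
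$$\log\det G+\kappa^{-2}\,\nu\big(1/\omega+2\log\omega-\omega\big).$$
The second integrand is nonnegative and grows like $1/\omega$ near zero. The first term is at least $r\log\min\omega$ plus a constant. Hence a minimizer exists.

Let $\ell=\mathbf b^\top G^{-1}\mathbf b\ge0$. The partial derivative in $\omega(z)$ is
$$\nu(z)\Big(\ell(z)-\frac{(1-\omega(z))^2}{\kappa^2\omega(z)^2}\Big).$$
It vanishes if $\omega(z)<1$. It is nonpositive if $\omega(z)=1$, which forces $\ell(z)=0$. In both cases $1-\omega=\kappa\omega\sqrt\ell$. Since $\nu(\omega\ell)=r$, Cauchy–Schwarz gives $\nu(1-\omega)\le\kappa\sqrt r$.

Set $u(z)=-\omega(z)\,\mathbf b(z)^\top G^{-1}\xi(\omega\mathbf b)$. Then $\nu(u\mathbf b)=-\xi(\omega\mathbf b)$, as required. Moreover $u(z)=-\xi(\phi_z)$ for the nonrandom function $\phi_z=\omega(z)\mathbf b(z)^\top G^{-1}\omega\mathbf b$. Using $\omega^2\le\omega$,
$$\|\phi_z\|_{L^2(\nu)}\le\omega(z)\sqrt{\ell(z)}=(1-\omega(z))/\kappa .$$
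Markov's inequality gives $\Pr[|u(z)|>1-\omega(z)]\le e^{-k}$. A union bound finishes the proof. $\square$

### A.2 From Weighted Clouds to Clouds

A **protocol** has $R$ rounds. In each round it chooses at most $m$ functions $\phi$, as a deterministic function of the earlier answers, and receives the numbers $\mu(\phi)$. The list of all answers is its **transcript**.

**Lemma 2.** *Let $0<\beta<1/2$ and $n\ge(K+2mR)(2m+1)^R/\beta$. For every network of depth $R$ and width $m$ on $n$-point clouds, there is a protocol with the following property. Every weighted cloud $\mu$ with at most $K$ atoms is within total variation $2\beta$ of an $n$-point cloud whose pooled vectors depend only on the transcript of $\mu$.*

*Proof:* As $n$ is fixed, we treat means as sums. Put $n'=(1-\beta)n$ and $M_t=(K+2mR)(2m+1)^{R-t}$.

*The protocol.* Suppose that $\mathbf a_1,\dots,\mathbf a_{t-1}$ are defined. Let $V_t$ be the span of the functions $\phi-\phi(0)$, over the sum channels $\phi$ of layers $1,\dots,t$. Inductively, evaluation at the nodes chosen so far is an isomorphism on $V_{t-1}$. So the functions in $V_t$ that vanish at those nodes form a complement of $V_{t-1}$.

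Choose an interpolation basis $f_i^t$ of this complement, with nodes $z_i^t$. The evaluation matrix is block triangular, so the induction continues. Query the $f_i^t$, and define a linear functional $\Lambda$ on $V_t$ by
$$\Lambda(f_i^s)=n'\mu(f_i^s)+M_s\qquad(s\le t).$$
Set each sum channel of $\mathbf a_t$ to $\Lambda(\phi-\phi(0))+n\phi(0)$, and each max channel to $\max_\Omega\phi$.

*The cloud.* For parameters $v_i^t\in[0,2M_t]$, let $\mathbf X(v)$ contain:

- $\lfloor n'\mu(\mathbf x)\rfloor$ copies of each atom $\mathbf x$;
- one maximizer over $\Omega$ for each max channel;
- $\lfloor v_i^t\rfloor$ copies of $z_i^t$, and the fractional point $(v_i^t-\lfloor v_i^t\rfloor)z_i^t$.

The last two items contribute at most $mR+2m\sum_tM_t\le\beta n$ points. Fill up to size $n$ with copies of $0$. This cloud shares mass at least $(n'-K)/n\ge1-2\beta$ with $\mu$.

Let $\Gamma_i^t(v)=\sum_{\mathbf x\in\mathbf X(v)}f_i^t(\mathbf x)$. It is continuous in $v$ because $f_i^t(0)=0$. Since $f_i^t$ vanishes at all other nodes of rounds up to $t$,
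$$|\Gamma_i^t(v)-n'\mu(f_i^t)-v_i^t|\le K+mR+1+2m\sum_{s>t}M_s\le M_t .$$
Thus $v\mapsto\big(v_i^t+\Lambda(f_i^t)-\Gamma_i^t(v)\big)_{t,i}$ maps the parameter box to itself. By Brouwer's theorem it has a fixed point. There, summation over $\mathbf X(v)$ agrees with $\Lambda$ on $V_R$. By induction on $t$, the network pools exactly $\mathbf a_1,\dots,\mathbf a_R$. $\square$

By Lemma 2 and (1), each lower bound reduces to the following task. Given a protocol, find two weighted clouds with the same transcript, a bounded number of atoms, and a slightly larger gap than claimed. We will have $K\le N^2$ in Theorem 1, and $K\le2^N$ in Theorems 2 and 4.

## Appendix B: Theoretical Results

### B.1 Proof of Theorem 1

Fix a protocol. Put $L=R+1$ and $M=2\lfloor N/(8R)\rfloor$. For small $c_0$ we have $N\ge8R$, so $M\ge N/(8R)$. Let $c_{\min}(\mathbf x)=\min_j\|\mathbf x-\mathbf q_j\|^2$.

**1. The instances.** Choose disjoint sets $U_0,\dots,U_L\subset[N]$ of size $M$, alternating between the two halves of $\mathbf Q$. Split each $U_t$ into pairs. Give the two members of each pair opposite signs $\sigma_j$, uniformly at random and independently across pairs. Write $\sigma^t$ for the signs on $U_t$, and put $\sigma_j=0$ outside these sets.

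*Block $t$* consists of the points $\mathbf x_{ij}$ with $i\in U_{t-1}$ and $j\in U_t$. Let $\nu_t$ be the uniform probability measure on it. In all our instances, the weights $w_{ij}$ of each block have every row sum and column sum equal to $1/(2N)$.

Let $b_j\in\{0,1,2\}$ count the blocks that involve $j$. Give $\mathbf x_{jj}$ the weight
$$\frac1N-\frac{b_j}{4N}+\frac{\sigma_j}{4N}\mathbf 1[j\in U_0].$$
The total mass is one. If every $\mathbf x_{ij}$ is split equally between $i$ and $j$, then $j$ receives
$$\frac1N+\frac{\sigma_j}{4N}\mathbf 1[j\in U_0].\tag{3}$$

In the first instance $\mu^1$, block $1$ carries $\frac M{2N}(1+\sigma_i\sigma_j)\nu_1$. Every other block $t$ carries $\frac M{2N}\nu_t$.

**2. Extending the lanes.** We construct $\mu^2,\dots,\mu^{R+1}$ with three properties:

- $\mu^t$ depends only on $\sigma^0,\dots,\sigma^t$;
- $\mu^{t+1}$ differs from $\mu^t$ only on block $t+1$;
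- $\mu^{t+1}$ and $\mu^t$ give the same answers in rounds $1,\dots,t$.

Given $\mu^t$, consider its queries in rounds $1,\dots,t$. They are determined by the answers in earlier rounds, which are also those of $\mu^{t-1}$. For $t=1$ they are fixed. In either case these queries are independent of $(\sigma^t,\sigma^{t+1})$.

Condition on $\sigma^0,\dots,\sigma^{t-1}$. Restrict these queries to block $t+1$, and let $V$ be their span together with $c_{\min}$ and the row and column indicators. Its dimension is at most $mR+2M+1\le2mR$.

Let $\xi=\sigma_i\sigma_j\,\nu_{t+1}$. For any $\phi$, the variable $\xi(\phi)$ is a bilinear form in the independent signs of the pairs. Each coefficient is $M^{-2}$ times a signed sum of four values of $\phi$. By (2),
$$\|\xi(\phi)\|_{L^k}\le\frac{2k}M\|\phi\|_{L^2(\nu_{t+1})}.$$
Apply Lemma 1 with $k=3\log N$ and $\gamma=2k/M$. Obtain $\mu^{t+1}$ by giving block $t+1$ the measure
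$$\frac M{2N}\,(1+\omega\sigma_i\sigma_j+u)\,\nu_{t+1}.$$
This is nonnegative because $|u|\le1-\omega$. The change annihilates $V$, so it preserves the answers in rounds $1,\dots,t$, the row and column sums, and the integral of $c_{\min}$.

If the event of Lemma 1 fails, put $\mu^{t+1}=\mu^t$. The total failure probability is at most $RM^2N^{-3}<1$. Fix signs for which no step fails. Then $\mu^R$ and $\mu^{R+1}$ have the same transcript and the same integral of $c_{\min}$.

Call $\mathbf x_{ij}$ *crossing* if $\sigma_i\ne\sigma_j$. Block $1$ has no crossing mass. At a crossing point of a modified block, $1+\omega\sigma_i\sigma_j+u\le2(1-\omega)$. The crossing mass of $\mu^{R+1}$ is therefore at most
$$R\cdot\frac MN\cdot e\gamma\sqrt{2mR}\le\frac M{8N}.\tag{4}$$
The last step uses $\gamma\le48R\log N/N$ and holds for small $c_0$.

**3. The cost of $\mu^R$.** Put $s_0=\sigma^0$, and for $j\in U_t$ define
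$$s_t(j)=2N\sum_{i\in U_{t-1}}w_{ij}\,s_{t-1}(i).$$
The matrices $(2Nw_{ij})$ are doubly stochastic, so $|s_t|\le1$ and each $s_t$ has sum zero. Block $L$ is still uniform in $\mu^R$, so $s_L=0$.

In block $t$, send a fraction $(1+s_{t-1}(i))/2$ of $\mathbf x_{ij}$ to $j$ and the rest to $i$. Compare this with the equal split. An index $j\in U_t$ gains $s_t(j)/(4N)$ from block $t$ and loses $s_t(j)/(4N)$ in block $t+1$, whenever those blocks exist. By (3), every index now receives exactly $1/N$. Every point goes to a nearest prototype point, so
$$\mathcal W_{\rm L2}(\mu^R)=\mu^R(c_{\min}).$$

**4. The cost of $\mu^{R+1}$.** Put $\bar\sigma(\mathbf x_{ij})=(\sigma_i+\sigma_j)/2$, including when $i=j$. By (3), every coupling $(\mathbf x,J)$ satisfies
$$\mathbb E[\bar\sigma(\mathbf x)-\sigma_J]=M/(4N).$$
When $\mathbf x=\mathbf x_{ij}$ and $J\in\{i,j\}$, the integrand is zero at noncrossing points and at most one at crossing points. In all other cases it is at most two. By (4), $\Pr[J\notin\{i,j\}]\ge M/(16N)\ge1/(128R)$. Hence
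$$\mathcal W_{\rm L2}(\mu^{R+1})\ge\mu^{R+1}(c_{\min})+\frac g{128R}.$$
Costs lie in $[0,4]$, so Lemma 2 with $\beta=g/(20000R)$ leaves a gap of at least $g/(150R)$. $\square$

### B.2 Proof of Theorem 2

For $p\in[0,1]^N$, let $B(p)$ be the law on $\{0,1\}^N$ of independent bits with means $p_j$. Two bounds will be used:
$$\mathcal W_{\rm dot}(B(p))\le\frac{|\{j:p_j>0\}|}N,\qquad \mathcal W_{\rm dot}(B(p))\ge1-e^{-N\min_jp_j}.\tag{5}$$
The first is immediate. For the second, a monotone coupling reduces to constant $p$. Send each nonzero point to a uniformly chosen nonzero coordinate, and send $0$ to a uniform index. The resulting index is uniform by symmetry.

Fix a protocol and put $\delta=\eta/(40R)$. The hypothesis reads
$$\sqrt m\,\log N/N\le\delta^{4R+9}.\tag{6}$$

**1. The ideal instances.** Put $D=\delta^{-2R-1}$. Let $\lambda_t=\delta^{2t}D/N$ for $t\le R$, and $\lambda_{R+1}=0$. Start from $S_0=[N]$, and obtain $S_t$ by deleting each element of $S_{t-1}$ independently with probability $\delta$. Let $\mathcal F_t$ record $S_0,\dots,S_t$.

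Let $p^0$ be constant and equal to $\lambda_0$, and define
$$p^t_j=\begin{cases}\lambda_t&j\in S_t,\\ \lambda_t+(\lambda_{t-1}-\lambda_t)/\delta&j\in S_{t-1}\setminus S_t,\\ p_j^{t-1}&j\notin S_{t-1}.\end{cases}$$
By (6), all entries are at most $\lambda_0/\delta\le1/2$. The coordinates are independent martingales, so $B_t=B(p^t)$ is a martingale. By (5),
$$\mathcal W_{\rm dot}(B_R)\ge1-e^{-1/\delta}\ge1-\delta,\qquad\mathbb E\,\mathcal W_{\rm dot}(B_{R+1})\le(R+1)\delta.\tag{7}$$

**2. Hiding one step.** Put $a_t=1-t\delta$. For $1\le t\le R$, let
$$\tilde p=p^{t-1}-\frac{a_{t+1}}\delta(p^{t+1}-p^t),\qquad \xi_t=a_{t+1}(B_{t+1}-B_t)+\delta\big(B(\tilde p)-B_{t-1}\big).$$
The difference $\tilde p-p^{t-1}$ is supported on $S_t$ and bounded by $\lambda_t/\delta^2=\lambda_{t-1}$. So $\tilde p\in[0,1]^N$.

Condition on $\mathcal F_{t-1}$ and write $\lambda=\lambda_{t-1}$. Expand $\phi$ in the orthonormal product basis of $L^2(B_{t-1})$. For each $p\in\{p^t,p^{t+1},\tilde p\}$,
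$$B(p)(\phi)=\sum_{T\subset S_{t-1}}\hat\phi(T)\prod_{j\in T}h_j,\qquad h_j=\frac{p_j-\lambda}{\sqrt{\lambda(1-\lambda)}}.\tag{8}$$
The $h_j$ are independent and centered, and they are bounded by $\rho=\sqrt{2\lambda_0}/\delta$. By the choice of $\tilde p$, the terms with $|T|\le1$ cancel in $\xi_t(\phi)$.

Choose signs $\zeta_j$, independently given $h$, with $\mathbb E[\rho\zeta_j\mid h]=h_j$. After averaging over $h$, they are independent and uniform. By Jensen's inequality, replacing $h_j$ with $\rho\zeta_j$ cannot decrease the $L^k$ norm of a multilinear polynomial. If $k\rho^2\le1$, applying (2) to the three remaining sums gives
$$\|\xi_t(\phi)\|_{L^k}\le3k\rho^2\|\phi\|_{L^2(B_{t-1})}.\tag{9}$$

Take $k=3D\log N/\delta$ and $\gamma=3k\rho^2/\delta=18\delta^{-4R-6}\log N/N$. By (6), $k\rho^2\le1$ and
$$Re\gamma\sqrt{2mR}\le70R^{3/2}\delta^3\le\delta.\tag{10}$$

**3. The actual instances.** Let $Z$ be the set of binary points with at most $D/\delta$ ones. Then $B_0(Z^c)\le\delta$ by Markov's inequality. Also $|Z|\le(N+1)^{D/\delta}$, so $|Z|e^{-k}\le1/N$.

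We construct $\mathcal F_t$-measurable probability measures $\mu^t$, and $\mathcal F_{t-1}$-measurable functions $w_t$ with values in $[0,1]$ and support $Z$, such that
$$\mu^t\ge w_t\,(a_tB_t+\delta B_{t-1}).\tag{11}$$
Start with $\mu^1=a_1B_1+\delta B_0$ and $w_1=\mathbf 1_Z$.

As in B.1, $\mu^{t+1}$ will preserve the answers of $\mu^t$ in rounds $1,\dots,t$. The queries of those rounds are therefore $\mathcal F_{t-1}$-measurable. Let $V$ be their span together with the constants, so $\dim V\le2mR$.

Conditionally on $\mathcal F_{t-1}$, apply Lemma 1 on $Z$ with $\nu=w_tB_{t-1}$ and $\xi=w_t\xi_t/\delta$. Its hypothesis follows from (9) and $w_t^2\le w_t$. Put
$$w_{t+1}=w_t\omega,\qquad\mu^{t+1}=\mu^t+w_t(\omega\xi_t+\delta uB_{t-1}).$$
The total mass and the required answers are preserved. By (11),
$$\mu^{t+1}\ge w_t\big[\omega a_{t+1}B_{t+1}+(a_t-\omega a_{t+1})B_t+\delta(1-\omega+u)B_{t-1}\big].$$
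Since $a_t-\omega a_{t+1}\ge\delta$ and $1-\omega+u\ge0$, this proves (11) for $t+1$.

If a step fails, leave the measure unchanged from then on, while still defining the $w_t$ as above. This happens with probability at most $R/N\le1/4$.

**4. The gap.** For $s\in\{R,R+1\}$, the martingale property, Lemma 1 and (10) give
$$\mathbb E\,B_s(1-w_s)=B_0(Z^c)+\sum_{t<s}\mathbb E\,B_{t-1}(w_t-w_{t+1})\le2\delta .$$
If no step fails, (11) gives $\mathrm{TV}(\mu^s,B_s)\le s\delta+B_s(1-w_s)$. By (1) and (7), the quantity
$$\mathcal W_{\rm dot}(\mu^{R+1})+1-\mathcal W_{\rm dot}(\mu^R)$$
is then bounded by a nonnegative random variable of mean at most $(3R+7)\delta\le\eta/4$. That variable is at most $\eta/2$ with probability at least $1/2$.

Fix an outcome where this holds and no step fails. The measures $\mu^R$ and $\mu^{R+1}$ have the same transcript. Apply Lemma 2 with $\beta=\eta/4$. $\square$

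### B.3 Proof of Theorem 3

We use the mirror-prox method of Nemirovski (2004), with an extra step that caps the load of each prototype point.

Scale so that $\Delta=1$. Put $c_{\min}(\mathbf x)=\min_jc(\mathbf x,\mathbf q_j)$ and $s_j(\mathbf x)=1+c_{\min}(\mathbf x)-c(\mathbf x,\mathbf q_j)\in[0,1]$. Then $\mathcal W_c(\mu)=1+\mu(c_{\min})-W$, where $W=\max\mathbb E\,s_J(\mathbf x)$.

**1. A saddle problem.** A *partial plan* assigns to each point a vector $p(\mathbf x)\ge0$ with $\|p(\mathbf x)\|_1\le1$. Its load is $\ell(p)=\mu(p)\in\mathbb R^N$. For $\psi\in[0,1]^N$, let
$$\mathcal L(p,\psi)=\mu\langle p,s\rangle-\langle\psi,\ell(p)-\mathbf 1/N\rangle .$$
An optimal plan $p^*$ has $\mathcal L(p^*,\psi)=W$ for every $\psi$. Every partial plan satisfies
$$\min_\psi\mathcal L(p,\psi)=\mu\langle p,s\rangle-\sum_j(\ell_j(p)-1/N)_+\le W.\tag{12}$$
To see the inequality, scale down the overloaded coordinates and complete the result to a coupling.

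**2. The iteration.** For $z=(p,\psi)$, put $F(z)=(\psi-s,\ \mathbf 1/N-\ell(p))$, and pair first components using $\mu$. Then
$$\langle F(z),z-\tilde z\rangle=\mathcal L(\tilde p,\psi)-\mathcal L(p,\tilde\psi).$$
Use the Bregman divergence
$$\mathcal D(z,\tilde z)=\mu\Big(\sum_j\big(p_j\log\tfrac{p_j}{\tilde p_j}-p_j+\tilde p_j\big)\Big)+\frac{\|\psi-\tilde\psi\|^2}{2N}.$$
Start from $z_0=(\mathbf 1/N,0)$. Given $z_t$, let
$$z'=\arg\min\big\{\tfrac12\langle F(z_t),\cdot\rangle+\mathcal D(\cdot,z_t)\big\},\qquad z''=\arg\min\big\{\tfrac12\langle F(z'),\cdot\rangle+\mathcal D(\cdot,z_t)\big\}.$$
Obtain $z_{t+1}$ from $z''$ by dividing each $p''_j$ by $\theta_j=\max(1,N\ell_j(p''))$.

Each minimization multiplies $p_t(\mathbf x)$ by $e^{(s-\psi)/2}$, with $\psi=\psi_t$ or $\psi'$, and normalizes it if its sum exceeds one. All loads of $p_t$ are at most $1/N$, so those of $p'$ and $p''$ are at most $2/N$.

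**3. Convergence.** The optimality conditions of the two steps give, for every $z$,
$$\tfrac12\langle F(z'),z'-z\rangle\le\mathcal D(z,z_t)-\mathcal D(z,z'')+\tfrac12E-\mathcal D(z',z_t)-\mathcal D(z'',z'),$$
where
$$E=\langle\psi'-\psi_t,\ell(p')-\ell(p'')\rangle-\langle\ell(p')-\ell(p_t),\psi'-\psi''\rangle .$$
When loads are at most $2/N$, the entropy part of $\mathcal D$ is at least $\frac N4\|\ell(p)-\ell(\tilde p)\|^2$. This follows from the log-sum inequality and the strong convexity of $y\log y$ on $[0,2/N]$. Since $\frac12|\langle a,b\rangle|\le\frac1{2N}\|a\|^2+\frac N8\|b\|^2$, we get $\frac12E\le\mathcal D(z',z_t)+\mathcal D(z'',z')$.

Take $z=(p^*,\psi)$. Capping changes $\mathcal D(z,\cdot)$ by $\frac1N\sum_j(\log\theta_j+1-\theta_j)\le0$. Also $\mathcal D(z,z_0)\le\log N+\frac12$. Summing over $T$ iterations shows that the average $\bar p$ of the plans $p'$ satisfies
$$W-\mathcal L(\bar p,\psi)\le(2\log N+1)/T\qquad\text{for all }\psi .$$
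So the left side of (12), at $\bar p$, estimates $W$ to this accuracy.

Each iteration takes two layers. One pools $p'$ and $\langle p',s\rangle$, and the other pools $p''$ and $c_{\min}$. These values determine all updates and the output. $\square$

### B.4 Proof of Theorem 4

**1. Lower bound.** Put $\delta=\eta/10$, $k=\lfloor\delta^{3/2}\sqrt N/2\rfloor$ and $s_0=\delta/k^2$. Assume $m+1\le\delta2^k$.

The Markov brothers' inequality states that $\|f'\|_\infty\le2k^2\|f\|_\infty$ on $[0,1]$ for polynomials of degree at most $k$. By Hahn–Banach, $f\mapsto f(s_0)-f(0)$ is represented on these polynomials by a signed measure $\chi$ with total variation norm at most $2\delta$. Its total mass is zero.

Let $\alpha_0$ be a unit mass at $0$ plus $\chi^+$, normalized. Let $\alpha_1$ be a unit mass at $s_0$ plus $\chi^-$, normalized. These laws share their first $k$ moments. They give mass at least $1-\delta$ to $0$ and to $s_0$, respectively.

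Let $P\subset[N]$ contain each index independently with probability $\delta$. Put $\lambda=\delta/4$ and
$$p(s)=\lambda s\mathbf 1+\lambda(1-s)\mathbf 1_P/\delta,\qquad\mu^b=\int B(p(s))\,d\alpha_b(s).$$
Since $N\lambda s_0\ge1/\delta$, (1) and (5) give $\mathbb E\,\mathcal W_{\rm dot}(\mu^0)\le2\delta$ and $\mathcal W_{\rm dot}(\mu^1)\ge1-2\delta$.

Expand as in (8), now around $B(\lambda\mathbf 1)$. Here $h_j=(1-s)H_j$, with independent centered $H_j$ of variance at most $1/4$. The terms of degree at most $k$ cancel between $\mu^0$ and $\mu^1$. By orthogonality,
$$\mathbb E|\mu^0(\phi)-\mu^1(\phi)|\le2^{-k}\|\phi\|_\infty .$$

Given a one-round protocol, take an interpolation basis $(f_i,z_i)$ on $\{0,1\}^N$ for the span of its queries and the constants. Put $y_i=\mu^0(f_i)-\mu^1(f_i)$, so that $\mathbb E\sum_i|y_i|\le\delta$. At each $z_i$, add mass $(y_i)_+$ to $\mu^1$ and mass $(-y_i)_+$ to $\mu^0$.

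The two measures now agree on the span, and in particular have equal mass. Normalize them to $\tilde\mu^0,\tilde\mu^1$. By (1),
$$\mathbb E\big[\mathcal W_{\rm dot}(\tilde\mu^0)+1-\mathcal W_{\rm dot}(\tilde\mu^1)\big]\le5\delta=\eta/2 .$$
Fix a set $P$ for which the bracket is at most $\eta/2$, and apply Lemma 2 with $\beta=\eta/4$.

**2. Upper bound.** We use the following known result. For each $\gamma>0$, the matrix $\mathbf 1[A\cap A'\ne\emptyset]$, indexed by subsets of a $u$-element set, is entrywise within $\gamma$ of a matrix of rank $2^{O_\gamma(\sqrt u)}$. It follows from the protocol of Aaronson and Ambainis (2005) and the rank bound of Buhrman and de Wolf (2001).

By duality, $\mathcal W_{\rm dot}(\mu)=\min_\psi\mu(f_\psi)$, where
$$f_\psi(\mathbf x)=\max_j(x_j-\psi_j)+\tfrac1N\textstyle\sum_j\psi_j .$$
We may take $\psi\in[0,1]^N$: shift $\psi$ to have minimum zero, then truncate at one.

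Restrict $\mathbf x$ and $\psi$ to the grid of mesh $1/L$. On this grid,
$$\max_j(x_j-\psi_j)=-1+\frac1L\sum_{l=1-L}^{L}\mathbf 1[\exists j:\ x_j\ge\psi_j+l/L].$$
Each indicator says that $\{(j,x_j)\}$ meets $\{(j,y):y\ge\psi_j+l/L\}$, in a universe of size $N(L+1)$. So on the grid, $f_\psi(\mathbf x)$ is within $2\gamma$ of an inner product $\langle\phi(\mathbf x),\mathbf v_\psi\rangle$ in dimension $2^{O_{\gamma,L}(\sqrt N)}$.

Extend $\phi$ by multilinear interpolation on each grid cell, and output $\min_\psi\langle\mu(\phi),\mathbf v_\psi\rangle$ over grid points $\psi$. The error is at most $2\gamma+3/L$. Take $\gamma=\eta/4$ and $L=\lceil6/\eta\rceil$. $\square$
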